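# One Feasible Point Suffices: A Direct Proof of the Localized Smoothing Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that labels all pixels of an image or all nodes of a graph can lose many predictions to one perturbation. The main theorem of Schuchardt et al. (2023) bounds the number of surviving predictions by the value of a mixed-integer linear program. Its proof passes through a chain of optimization problems. We show that no intermediate problem is needed. An attack, together with the record of which predictions survive it, is itself a feasible point of the program, and its objective value is the number of survivors. The same point justifies the smaller programs used in practice. We also replace the duality proof of their variance-constrained base certificate by the expansion of one square, after correcting its statement. Neither proof relies on an outside result.

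## 1 Introduction

Segmentation and node classification models derive many labels from one input. An adversary has only one perturbation with which to attack all of them. A *collective robustness certificate* uses this restriction to guarantee that a certain number of labels stay unchanged.

Localized randomized smoothing (Schuchardt et al., 2023) provides such a guarantee in two stages. Each prediction first receives a *base certificate*, which is a linear inequality in the coordinatewise perturbation sizes. A mixed-integer linear program (MILP) then combines these inequalities. The soundness of this program, Theorem 4.2 of that paper, is its main result. Its other theorem, Theorem 5.1, supplies base certificates for discrete data. We keep both theorem numbers.

The original proof of Theorem 4.2 transforms the adversary's problem step by step into the MILP. It reads the binary variables as saying which predictions are *certified*. We instead let them say which predictions are *unchanged*. The objective of the program is then exactly the adversary's objective, and each certificate constraint is the contrapositive of a base certificate.

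This note provides:

- A proof of the collective certificate, at full strength, that checks one feasible point.
- A common proof for its grouped, quantized and relaxed versions.
- A corrected variance-constrained certificate, with a proof that involves no optimization.

## 2 Background and Related Work

**Randomized smoothing.** A smoothed classifier averages the votes or scores of a base model over random corruptions of its input (Lécuyer et al., 2019; Cohen et al., 2019). Nearby inputs induce similar distributions, which limits how far these averages can move. Localized smoothing gives each output its own noise distribution.

**Collective certificates.** Schuchardt et al. (2021) introduced a MILP over budget allocations for models with small receptive fields. Lai et al. (2024) derive a related program for graph injection attacks, also by reformulating and then relaxing the attacker's problem. The only earlier proof of Theorem 4.2 that we know is in Appendix D of Schuchardt et al. (2023). The program and the meaning of its budget variables are theirs. Validating a relaxation by exhibiting feasible points is a standard technique in integer programming.

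**Certificates from divergences and moments.** Dvijotham et al. (2020) and Hayes (2020) certify smoothed classifiers through divergences between distributions. Schuchardt et al. (2023) derive their mean–variance certificate by Lagrangian duality, following Zhang et al. (2020). Zhang and Frank (2026, Proposition 5.1) obtain an analogue for Gaussian-smoothed regression by solving for a worst-case function.

**The $\chi^2$ inequality.** In its corrected form, Theorem 5.1 is a consequence of the Hammersley–Chapman–Robbins inequality
$$(\mathbb E_Q s-\mathbb E_P s)^2\le \chi^2(Q\|P)\,\mathrm{Var}_P(s)$$
(Hammersley, 1950; Chapman and Robbins, 1951). This inequality is usually proved by Cauchy–Schwarz, as in Duchi and Namkoong (2019, Section 2.1), or by optimizing over affine functions in the variational formula for $\chi^2$ (Polyanskiy and Wu, 2025, Chapter 29). We do not invoke these results, but the square we expand is the one behind that variational formula, with its coefficient fixed in advance.

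## 3 Preliminaries

### 3.1 Collective Threat Model

Let $\mathbb X\subseteq\mathbb R$ and $f:\mathbb X^{D_{\rm in}}\to\mathbb Y^{D_{\rm out}}$. Fix an input $\boldsymbol x$, its labels $\boldsymbol y=f(\boldsymbol x)$, and a set of targets $\mathbb T\subseteq\{1,\dots,D_{\rm out}\}$. For real $p,\epsilon\ge0$, the $\ell_p$ ball of radius $\epsilon$ is
$$\mathbb B_{\boldsymbol x}=\Big\{\boldsymbol x'\in\mathbb X^{D_{\rm in}}\ \Big|\ \sum_d|x'_d-x_d|^p\le r\Big\}.$$
Here $r=\epsilon^p$ if $p>0$. If $p=0$, then $r=\epsilon$ and $|a|^0=\mathrm I[a\ne0]$, where $\mathrm I$ denotes an indicator. (The source writes $\epsilon^p$ throughout. For $p=0$ this must be read as $\epsilon$, the number of coordinates that may change.) The quantity to be bounded from below is
$$R=\min_{\boldsymbol x'\in\mathbb B_{\boldsymbol x}}\ \sum_{n\in\mathbb T}\mathrm I[f_n(\boldsymbol x')=y_n].$$

### 3.2 Per-Prediction Certificates

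**Definition 3.1 (Base certificate).** A set $\mathbb H^{(n)}\subseteq\mathbb X^{D_{\rm in}}$ is a base certificate for output $n$ if $f_n$ equals $y_n$ everywhere on it.

## 4 The Collective Certificate

Localized smoothing produces base certificates of one particular shape, and only this shape matters below.

**Definition 4.1 (Interface; Schuchardt et al., 2023).** A base certificate complies with the interface if, for some nonnegative weights $\boldsymbol w^{(n)}\in\mathbb R_+^{D_{\rm in}}$ and some $\eta^{(n)}\ge0$,
$$\mathbb H^{(n)}=\Big\{\boldsymbol x'\in\mathbb X^{D_{\rm in}}\ \Big|\ \sum_d w^{(n)}_d\,|x'_d-x_d|^p<\eta^{(n)}\Big\}.\tag{1}$$

### 4.1 Attacks as Feasible Points

We can now state the main theorem (proof in Appendix A).

**Theorem 4.2 (Schuchardt et al., 2023).** *If every output of $f$ has a base certificate of the form (1), then $R$ is at least*
$$\min_{\boldsymbol b\in\mathbb R_+^{D_{\rm in}},\ \boldsymbol t\in\{0,1\}^{D_{\rm out}}}\ \sum_{n\in\mathbb T}t_n\quad\text{s.t.}\quad\forall n:\ \boldsymbol b^T\boldsymbol w^{(n)}\ge(1-t_n)\,\eta^{(n)},\qquad\sum_d b_d\le r.\tag{2}$$

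Think of $b_d$ as what an attack spends on coordinate $d$, and of $t_n$ as whether prediction $n$ survives. The constraints then say that a changed prediction has left its base certificate and that the attack stays within budget. Both hold for every admissible attack.

### 4.2 Smaller Programs

To make (2) cheap to solve, Schuchardt et al. (2023, Appendix E) merge coordinates, merge outputs, round thresholds down, set aside predictions that cannot be attacked, and drop integrality. One statement covers all five modifications (proof in Appendix B).

Let $\mathbb L\subseteq\mathbb T$ be any set of outputs with $\mathbb B_{\boldsymbol x}\subseteq\mathbb H^{(n)}$. Partition $\mathbb T\setminus\mathbb L$ into nonempty groups $\mathbb K^{(1)},\dots,\mathbb K^{(M)}$, and the input coordinates into blocks $\mathbb J^{(1)},\dots,\mathbb J^{(N)}$. Choose $\boldsymbol u^{(i)}\in\mathbb R_+^N$ and $E_i\in\mathbb R$ such that
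$$u^{(i)}_l\ge w^{(n)}_d\quad\text{and}\quad E_i\le\eta^{(n)}\qquad\text{for all } n\in\mathbb K^{(i)},\ d\in\mathbb J^{(l)}.$$
In the source, a group consists of outputs that share a noise distribution and a quantization bin.

**Corollary 4.3.** *Under the hypothesis of Theorem 4.2, $R$ is at least*
$$|\mathbb L|+\min_{\boldsymbol B\in\mathbb R_+^{N},\ \boldsymbol T\in\{0,1\}^{M}}\ \sum_i|\mathbb K^{(i)}|\,T_i\quad\text{s.t.}\quad\forall i:\ \boldsymbol B^T\boldsymbol u^{(i)}\ge(1-T_i)E_i,\qquad\sum_l B_l\le r.\tag{3}$$
*For binary data, one may also require each $B_l$ to be an integer with $B_l\le|\mathbb J^{(l)}|$. Any integrality requirement may be relaxed.*

## 5 Base Certificates

For discrete data, the base certificates come from the mean and variance of a softmax score. Let $g$ map a countable input set to probability vectors indexed by $\mathbb Y$. Let each input $\boldsymbol x$ have a smoothing distribution with mass function $\pi_{\boldsymbol x}$, and put $f(\boldsymbol x)=\operatorname{argmax}_k\mathbb E_{\boldsymbol z\sim\pi_{\boldsymbol x}}[g(\boldsymbol z)_k]$. For $y=f(\boldsymbol x)$, a second input $\boldsymbol x'$ and any $\nu\in\mathbb R$, define
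$$\mu=\mathbb E_{\boldsymbol z\sim\pi_{\boldsymbol x}}[g(\boldsymbol z)_y],\qquad\zeta=\mathbb E_{\boldsymbol z\sim\pi_{\boldsymbol x}}\big[(g(\boldsymbol z)_y-\nu)^2\big],\qquad\rho=\sum_{\boldsymbol z}\frac{\pi_{\boldsymbol x'}(\boldsymbol z)^2}{\pi_{\boldsymbol x}(\boldsymbol z)}.$$
We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. For every $\nu$, the number $V=\zeta-(\mu-\nu)^2$ is the variance of $g(\boldsymbol z)_y$ under $\pi_{\boldsymbol x}$. The certificate reads as follows (proof in Appendix C.1).

**Theorem 5.1 (Variance-constrained certification, corrected).** *If $\mu>\frac12$ and*
$$\rho<1+\frac{(\mu-\frac12)^2}{\zeta-(\mu-\nu)^2},\tag{4}$$
*then $f(\boldsymbol x')=y$.*

The statement printed in the source has $\mu-\frac12$ in place of its square, and is false in that form. Condition (4) is the one that the original proof reaches and that its corollaries for binary data use. It needs the hypothesis $\mu>\frac12$, which the original proof uses tacitly when it squares an inequality. Appendix C.2 shows that both corrections are necessary. The source's assumption $\nu\le\mu$ is not needed.

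To connect (4) with the interface, let the noise flip each bit $d$ independently with probability $\theta_d\in(0,1)$. Then $\rho$ is a product over coordinates. A coordinate with $x'_d=x_d$ contributes $1$, and any other contributes
$$e^{w_d}:=\frac{(1-\theta_d)^2}{\theta_d}+\frac{\theta_d^2}{1-\theta_d}=1+\frac{(1-2\theta_d)^2}{\theta_d(1-\theta_d)}\ge1.$$
Taking logarithms in (4) gives (1) with $p=0$ and $\eta=\ln\big(1+(\mu-\frac12)^2/V\big)$. If $\mu\le\frac12$, take $\eta=0$. If $\mu>\frac12$ and $V=0$, any finite $\eta$ is valid.

## 6 Limitations

The certificates themselves are not new, and we do not strengthen them. The original proof of Theorem 4.2 is already elementary. Our gain there is the removal of its intermediate problems and of the equivalences between them (see Appendix D). For Theorem 5.1 the saving over the original proof is much larger, but the underlying inequality is classical, and its textbook Cauchy–Schwarz proof is about as short as ours. Finally, when base certificates are estimated by sampling, Theorem 4.2 applies on the event that all of them are valid. We do not revisit the estimation of that event's probability.

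## 7 Conclusion

The collective certificate is sound because every admissible attack gives a feasible point whose objective counts the surviving predictions. The variance-constrained certificate is sound because one particular square has nonnegative mean. Neither guarantee requires solving or reformulating an optimization problem.

## References

- D. G. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, 22, 1951.
- J. Cohen, E. Rosenfeld, and Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- J. Duchi and H. Namkoong. Variance-based regularization with convex objectives. *JMLR*, 20, 2019. arXiv:1610.02581.
- K. Dvijotham et al. A framework for robustness certification of smoothed classifiers using f-divergences. *ICLR*, 2020.
- J. M. Hammersley. On estimating restricted parameters. *Journal of the Royal Statistical Society, Series B*, 12, 1950.
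- J. Hayes. Extensions and limitations of randomized smoothing for robustness guarantees. *CVPR Workshops*, 2020. arXiv:2006.04208.
- Y. Lai, B. Pan, K. Chen, Y. Yuan, and K. Zhou. Collective certified robustness against graph injection attacks. arXiv:2403.01423, 2024.
- M. Lécuyer, V. Atlidakis, R. Geambasu, D. Hsu, and S. Jana. Certified robustness to adversarial examples with differential privacy. *IEEE Symposium on Security and Privacy*, 2019.
- Y. Polyanskiy and Y. Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.
- J. Schuchardt, A. Bojchevski, J. Gasteiger, and S. Günnemann. Collective robustness certificates: Exploiting interdependence in graph neural networks. *ICLR*, 2021. arXiv:2302.02829.
- J. Schuchardt, T. Wollschläger, A. Bojchevski, and S. Günnemann. Localized randomized smoothing for collective robustness certification. *ICLR*, 2023. arXiv:2210.16140.
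- D. Zhang, M. Ye, C. Gong, Z. Zhu, and Q. Liu. Black-box certification with randomized smoothing: A functional optimization based framework. *NeurIPS*, 2020.
- J. Zhang and N. Frank. Higher-order certified robustness for regression. arXiv:2607.05536, 2026.

## A Proof of Theorem 4.2

**Theorem 4.2.** *If every output of $f$ has a base certificate of the form (1), then $R$ is at least the value of (2).*

*Proof.* Take any $\boldsymbol x'\in\mathbb B_{\boldsymbol x}$ and set
$$b_d=|x'_d-x_d|^p,\qquad t_n=\mathrm I[f_n(\boldsymbol x')=y_n].$$
Then $\sum_d b_d\le r$. If $t_n=1$, the $n$-th constraint reads $\boldsymbol b^T\boldsymbol w^{(n)}\ge0$, which holds because both vectors are nonnegative. If $t_n=0$, then $\boldsymbol x'\notin\mathbb H^{(n)}$, that is, $\boldsymbol b^T\boldsymbol w^{(n)}\ge\eta^{(n)}$. So $(\boldsymbol b,\boldsymbol t)$ is feasible, and the value of (2) is at most $\sum_{n\in\mathbb T}t_n$, the number of targets that survive $\boldsymbol x'$. ∎

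## B Proof of Corollary 4.3

*Proof.* With $\boldsymbol x',\boldsymbol b,\boldsymbol t$ as in Appendix A, set
$$B_l=\sum_{d\in\mathbb J^{(l)}}b_d,\qquad T_i=\min_{n\in\mathbb K^{(i)}}t_n.$$
Then $\sum_lB_l\le r$, and for binary data $B_l$ is an integer no larger than $|\mathbb J^{(l)}|$. If $T_i=1$, the $i$-th constraint holds by nonnegativity. If $T_i=0$, some $n\in\mathbb K^{(i)}$ has $t_n=0$, so
$$\boldsymbol B^T\boldsymbol u^{(i)}\ge\boldsymbol b^T\boldsymbol w^{(n)}\ge\eta^{(n)}\ge E_i.$$
Thus $(\boldsymbol B,\boldsymbol T)$ is feasible for (3) and for each of its relaxations. Since $t_n=1$ for $n\in\mathbb L$, its value $|\mathbb L|+\sum_i|\mathbb K^{(i)}|T_i$ is at most $\sum_{n\in\mathbb T}t_n$. ∎

## C Variance-Constrained Certification

### C.1 Proof of Theorem 5.1

**Theorem 5.1.** *If $\mu>\frac12$ and $\rho<1+(\mu-\frac12)^2/V$, then $f(\boldsymbol x')=y$.*

*Proof.* Write $s=g(\boldsymbol z)_y$ and let $\mu'$ be its mean under $\pi_{\boldsymbol x'}$. The expected scores are nonnegative and sum to $1$, so it suffices to show $\mu'>\frac12$.

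Since $\rho$ is finite, $\pi_{\boldsymbol x'}$ vanishes wherever $\pi_{\boldsymbol x}$ does. With $L=\pi_{\boldsymbol x'}/\pi_{\boldsymbol x}$ and expectations taken under $\pi_{\boldsymbol x}$, we therefore have
$$\mathbb E[L]=1,\qquad\mathbb E[L^2]=\rho,\qquad\mathbb E[Ls]=\mu'.$$
If $V=0$, then $s=\mu$ almost surely, and so $\mu'=\mu>\frac12$. Otherwise let $c=(\mu-\frac12)/V>0$. The hypothesis says that $\rho-1<c^2V$. Hence
$$\begin{aligned}0\le\mathbb E\big[(L-1+c(s-\mu))^2\big]&=(\rho-1)+2c(\mu'-\mu)+c^2V\\&<2c\,(\mu'-\mu+cV)=2c\,(\mu'-\tfrac12).\qquad∎\end{aligned}$$

**Estimated moments.** For $\mu>\frac12$, the threshold in (4) increases with $\mu$ and decreases with $V$. Also, $V\le\zeta$. Given bounds $\frac12<\underline\mu\le\mu$ and $\overline\zeta\ge\zeta$, the condition $\rho<1+(\underline\mu-\frac12)^2/\overline\zeta$ therefore implies (4). This is the Monte Carlo certificate that the source derives by a second dual computation in its Appendix G.2.

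### C.2 Necessity of the Corrections

Take a single bit that the noise flips with probability $\frac13$, and let $x=1$ and $x'=0$. Then $\rho=\frac43+\frac16=\frac32$.

**The square is needed.** Let $g(1)=(1,0)$ and $g(0)=(0,1)$. The smoothed prediction is the first class at $x$ and the second class at $x'$. Here $\mu=\frac23$ and $V=\frac29$. The printed threshold is $1+(\mu-\frac12)/V=\frac74>\rho$, so it certifies a prediction that changes.

**The hypothesis $\mu>\frac12$ is needed.** Let $g(1)=(0.4,0.3,0.3)$ and $g(0)=(0.3,0.4,0.3)$. Again the prediction moves from the first class to the second. Now $\mu=\frac{11}{30}$ and $V=\frac1{450}$, so the right side of (4) equals $9>\rho$.

## D Comparison to the Proofs of Schuchardt et al. (2023)

**Theorem 4.2.** The original proof has three stages:

1. It bounds $R$ by the minimum number of certified predictions over all admissible inputs.
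2. It restates that minimum as one over budget vectors.
3. It replaces the indicators by binary variables and argues that the result is equivalent.

Stages 2 and 3 are presented as equivalences, and both need care. Stage 2 is only an inequality on bounded domains. For example, take one coordinate and one target, with $\mathbb X=[0,1]$, $x=0$, $p=w=1$, $\eta=\frac32$ and $\epsilon=2$. The minimum over inputs is $1$, while the minimum over budgets is $0$. In stage 3, the constraints do not force $t_n$ to equal the certificate's indicator, because $t_n=1$ is always feasible. Equality of the two values requires an appeal to optimality.

Neither point affects the truth of the theorem. Neither arises in Appendix A, which never forms the intermediate problems.

**Theorem 5.1.** The original proof minimizes over all functions that satisfy two moment constraints. It forms a Lagrangian with two multipliers, minimizes it pointwise, and then optimizes each multiplier. The last optimization uses two lemmas, one of which is proved by a further duality argument. Appendix C.1 replaces all of these steps by the expansion of one square.
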